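# On the Cost of the Stability Constraint in Diagonal State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models (SSMs) come in two versions: S4D forces the eigenvalues of the state matrix to be stable, while DSS leaves them free. On sequences of a fixed length $L$, unstable eigenvalues are usable, and it has been unclear how much expressivity is lost by forbidding them. We determine the worst-case loss, up to absolute constants, for a linear time-invariant layer with one input and one output. Suppose that the length-$L$ kernel of an unconstrained SSM with $N\le L$ states must be matched to relative $\ell^2$ error $\varepsilon\le 1/10$ by a stable diagonal SSM, whose coefficients have absolute sum at most $W\ge 3$ times the norm of the kernel. The number of states required in the worst case is
$$\Theta\Big(\min\Big\{L,\ \sqrt{NL\log(1/\varepsilon)}+\frac{L\log(1/\varepsilon)}{\log W}\Big\}\Big).$$
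Thus at fixed accuracy stability costs $\sqrt{NL}$ states if coefficients are unrestricted, and with polynomially bounded coefficients one unstable state can cost $L/\log L$ stable ones. The upper bound is attained by S4D models with all real parts equal to $-\frac12$. The square-root lower bound holds against all stable SSMs, including dense ones, and its hard instance uses the S4D-Lin matrix with the sign of the real part reversed.

## 1 Introduction

Sequence models built from state space models (SSMs) represent a long convolution by a small linear recurrence. S4 [8] made this practical with a diagonal plus low-rank state matrix. DSS [10] and S4D [9] then showed that a diagonal matrix performs about as well, so that the convolution kernel is simply a sum of exponentials.

The two diagonal models differ on whether these exponentials may grow. The main version of DSS allows growth, and its authors leave open whether forbidding it hurts on some tasks [10, Section 3.1]. Gu, Gupta, Goel and Ré [9] ablate this choice and observe at most a small benefit from unconstrained eigenvalues. They recommend the constraint, which keeps the recurrence safe on unbounded inputs.

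The usual expressivity argument for diagonal SSMs does not cover this recommendation. Almost every SSM is equivalent to a diagonal one of the same size [9, Proposition 2], but diagonalization preserves eigenvalues and cannot make a model stable. A discrete Fourier transform represents any length-$L$ kernel with $L$ stable states. This leaves a wide range, since typical values are $N=64$ and $L=16000$.

We close this gap up to absolute constants, jointly in the state size $N$, the length $L$, the relative $\ell^2$ error $\varepsilon\le1/10$ and the relative coefficient budget $W\ge3$ (Section 3).

- We construct a stable diagonal approximation of every $N$-state kernel with $O(\sqrt{NL\log(1/\varepsilon)})$ states and possibly large coefficients. The construction needs no assumption on the spectrum or conditioning of the original model, and it trades states for smaller coefficients at the optimal rate (Section 4).
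- We show that no stable SSM, diagonal or not, improves on this order by more than a constant, until the trivial bound $L$ is reached. The main tool is a causal filter that shortens the memory of any stable SSM while having a limited effect on most growing exponentials (Section 5.1).
- We show that large coefficients are necessary. A single unstable state can require $\Omega(\min\{L,\ L\log(1/\varepsilon)/\log W\})$ stable diagonal states (Section 5.2).

These are worst-case statements about one linear layer. They do not concern training or deep nonlinear networks, and they are compatible with the small differences measured on benchmarks.

## 2 Background

**Discrete State Spaces.** We work with parameters after discretization. An SSM of *size* $N$ consists of $\mathbf A\in\mathbb C^{N\times N}$, $\mathbf B\in\mathbb C^{N\times1}$ and $\mathbf C\in\mathbb C^{1\times N}$. It convolves its input with the kernel $K_\ell=\mathbf C\mathbf A^\ell\mathbf B$, $\ell\ge0$. We call it *stable* if all eigenvalues of $\mathbf A$ have modulus at most $1$. A diagonal SSM has a kernel of the form
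$$K_\ell=\sum_j w_j\lambda_j^\ell,\qquad w_j=\mathbf C_j\mathbf B_j,$$
and its *weight* is $\sum_j|w_j|$. It is *unimodular* if every $|\lambda_j|=1$. We use the same terms for an SSM and for its kernel.

Errors are measured by $\|K\|_L=(\sum_{0\le\ell<L}|K_\ell|^2)^{1/2}$. For unit white noise input of length $L$, the quantity $\|K-G\|_L^2$ is the mean squared difference between the final outputs of two models.

We identify a sequence $f$ with the power series $\sum_\ell f_\ell z^\ell$, so convolution is multiplication. Let $d\mu=d\theta/2\pi$ on the unit circle. An unsubscripted $\|f\|$ denotes the $\ell^2$ norm of a whole sequence, or equivalently the $L^2(\mu)$ norm. The degree of a rational function is the larger of the degrees of its numerator and denominator. Logarithms are natural, and implied constants are absolute unless stated otherwise.

**The Eigenvalue Constraint.** S4D follows Goel et al. [7] in parameterizing the continuous-time eigenvalues to have negative real part. The discrete eigenvalues then lie inside the unit disc. For example, S4D-Lin starts from $-\frac12+i\pi j$, and zero-order hold with step $\Delta$ gives $\lambda_j=e^{\Delta(-1/2+i\pi j)}$. DSS instead normalizes each exponential over the window. Its authors observe that a large positive real part lets one state copy the first input to the last position [10].

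**Expressivity of Stable SSMs.** Ran-Milo et al. [16] separate real from complex diagonal SSMs, both assumed stable. They also show that $L$ complex states with moderate coefficients represent any length-$L$ kernel. François, Orvieto and Bach [6] prove that $M$ stable states approximate a delay of $\ell$ steps with squared error at least $1-M/(\ell+1)$. Their error is summed over an infinite horizon, and the bound does not carry over to a finite window: by Theorem 2, $O(\sqrt L)$ stable states approximate the delay by $L-1$ to any fixed accuracy.

**Exponential Sums and Polynomials.** The closest earlier lower bounds control how fast a sum of non-growing exponentials can rise at the end of an interval. Improving a result of Halász, Kós [14] proved $|f(1)|\le 2M\|f\|_{L^2[0,1]}$ for such sums with $M$ terms; see Erdélyi [5] for refinements. For purely oscillatory sums, Zhang [18] showed that the worst-case growth at a small distance $\delta$ outside the interval is $\exp(\Theta(M\sqrt\delta))$, up to polynomial factors.

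Polynomials correspond to placing all eigenvalues at $1$. For them, the rate $\sqrt{L\log(1/\varepsilon)}$ is familiar from the approximate degree of AND [2, 12], and tradeoffs between degree and weight have also been studied [11]. All of these results are analogues of the case $N=1$. Our main task is to find the dependence on $N$.

## 3 The Cost of Stability

Let $M(N,L,\varepsilon,W)$ be the smallest $M$ with the following property. For every kernel $K$ of size $N$, there is a stable diagonal kernel $G$ of size at most $M$ and weight at most $W\|K\|_L$ such that
$$\|K-G\|_L\le\varepsilon\|K\|_L. \tag{1}$$
The value $W=\infty$ means that the weight is unrestricted.

**Theorem 1.** *For all integers $1\le N\le L$, all $0<\varepsilon\le1/10$ and all $3\le W\le\infty$,*
$$M(N,L,\varepsilon,W)=\Theta\Big(\min\Big\{L,\ \sqrt{NL\log(1/\varepsilon)}+\frac{L\log(1/\varepsilon)}{\log W}\Big\}\Big).$$
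*The lower bound holds already for diagonal $K$. The upper bound holds with all eigenvalues of $G$ of modulus $e^{-1/L}$.*

All proofs are in Appendix A. Table 1 lists three regimes.

| Weight budget $W\ge3$ | Stable states needed |
|---|---|
| $W=3$ | $\Theta(L)$ |
| $W=L^{a}$, with $a>0$ fixed | $\Theta_a(\sqrt{NL}+L/\log L)$ |
| $W\ge\exp\sqrt{L/N}$ | $\Theta(\sqrt{NL})$ |

Table 1: (**Replacing $N$ unconstrained states.**) Worst-case sizes at $\varepsilon=1/10$.

**Parameterization.** An eigenvalue of modulus $e^{-1/L}$ is the zero-order hold discretization of some $-\frac12+i\omega$ with $\Delta=2/L$. The default real part of S4D is therefore enough to attain the optimal order, provided the imaginary parts are adapted to $K$.

**Conjugate Symmetry.** If $K$ is real, we may replace $G$ by its real part. This at most doubles the size and increases neither the weight nor the error.

**Other Error Measures.** The $\ell^1$ norm of a length-$L$ kernel lies between $\|K\|_L$ and $\sqrt L\|K\|_L$. So do the operator and Frobenius norms of its $L\times L$ convolution matrix. Hence for $\varepsilon\le1/(100L)$, Theorem 1 also holds with any of these norms in (1).

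## 4 Stabilizing State Spaces

The upper bound comes from one construction. Its weight bound decreases as $N$ increases, so the whole tradeoff follows by regarding $K$ as a kernel of larger size.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds for positive integers $N,L,s$ with $Ns\le L$. For every kernel $K$ of size $N$, there is a diagonal kernel $G$ with all eigenvalues of modulus $e^{-1/L}$ such that $\|K-G\|_L\le e^{-s}\|K\|_L$ and*
$$\operatorname{size}(G)\le c_0\sqrt{NLs},\qquad \operatorname{weight}(G)\le e^{c_0\sqrt{Ls/N}}\,\|K\|_L .$$

The idea is that a growing exponential decays when the window is read backward, and reversing the window preserves unimodular kernels. We therefore approximate decaying kernels by unimodular ones.

### 4.1 A Single Pulse

The first step approximates the sequence $(1,0,\dots,0)$. It adapts the polynomial constructions for AND [2, 12], in particular the products of rescaled Chebyshev polynomials used by Sherstov [17].

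**Proposition 3.** *For integers $n,r\ge1$, there is a unimodular kernel $p$ of size $O(\sqrt{nr})$ and weight $e^{O(\sqrt{nr})}$ with $p_0=1$ and $\sum_{k=1}^{n-1}|p_k|^2\le e^{-2r}$.*

### 4.2 Decaying Kernels

Applying such a construction to each of $N$ modes would multiply the size by $N$. To pay only $\sqrt N$, we treat all modes together. We replace the unit delay in $p$ by an all-pass filter $b$ that has the poles of the target $f$ and delays by at least $N$ steps. The approximation is
$$G(z)=f(z)\,p(b(z)). \tag{2}$$
The poles of $f$ cancel, and each pole of $p$ produces $O(N)$ poles on the unit circle. Only the first $\lceil L/N\rceil$ entries of $p$ affect the window.

**Proposition 4.** *Let $N,L,r$ be positive integers and $n=\lceil L/N\rceil$. Let $f$ be rational of degree at most $2N$, with no poles in the closed unit disc. There is a unimodular kernel $G$ of size $O(N\sqrt{nr})$ and weight at most $e^{O(\sqrt{nr})}\|f\|$ with $\|f-G\|_L\le e^{-r}\|f\|$.*

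### 4.3 General Kernels

It remains to split $K$ into a part that decays forward and a part that decays backward. Sorting the eigenvalues by modulus does not work, because the two parts can be arbitrarily large and cancel on the window. We show that this cancellation is confined to a few narrow frequency bands. Call the arcs $[2\pi j/L,\,2\pi(j+1)/L)$, $0\le j<L$, *cells*.

**Proposition 5.** *Let $K$ have size $N\le L$ and $\|K\|_L=1$, and let $0<\eta\le1$. Then*
$$K_\ell=f_\ell+g_{L-1-\ell}+\int h(\theta)e^{-i\ell\theta}\,d\mu\qquad(0\le\ell<L),$$
*where:*

1. *$f$ and $g$ are rational of degree at most $2N$, have no poles in the closed unit disc, and have norm at most $10/\eta$;*
2. *$\|h\|\le21/\eta$, and $\|h\mathbf 1_{E^c}\|\le80\eta^2$ for a union $E$ of at most $36N$ cells.*

Proposition 4 handles $f$ and $g$. The last term is essentially supported on $E$, and a few frequencies per cell approximate it.

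## 5 Limitations of Stable State Spaces

### 5.1 State Size

Reverse the real part of S4D-Lin to get $\frac12+i\pi j$ for $0\le j<N$, and apply zero-order hold with $\Delta=2/N$. The discrete eigenvalues are $1/a_j$, where $a_j=e^{-(1+2\pi ij)/N}$. Define
$$K^{\rm echo}_\ell=\frac1N\sum_{j=0}^{N-1}a_j^{\,L-N-\ell}=\begin{cases}e^{-k}&\text{if }\ell=L-N-kN,\ k\in\mathbb Z,\\0&\text{otherwise.}\end{cases}$$
This is a train of echoes that grow by a factor of $e$ every $N$ steps. Each of its $N$ terms has modulus at most $e/N$ on the window, so the example does not rely on large cancellations.

**Theorem 6.** *Let $L\ge10N$ and $0<\varepsilon\le1/10$. If the kernel $G$ of any stable SSM of size $M$ satisfies (1) for $K=K^{\rm echo}$, then*
$$M\ge\frac1{600}\min\big\{L,\ \sqrt{NL\log(1/\varepsilon)}\big\}.$$

The theorem places no restriction on the structure or magnitude of the parameters. In particular, restoring the low-rank term of S4 does not help.

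**Comparison to Growth Bounds.** The echo kernel grows by a factor $1/\varepsilon$ over a fraction $\delta\approx N\log(1/\varepsilon)/L$ of the window. Comparing this with a growth bound $\exp(O(M\sqrt\delta))$ would yield only $M=\Omega(\sqrt{L\log(1/\varepsilon)/N})$. Theorem 6 is larger by a factor of $N$. In effect, each of the $N$ frequencies must be paid for separately, wherever the stable eigenvalues are placed.

**Shortening the Memory.** The following proposition supplies this factor.

**Proposition 7.** *Let $G$ be a kernel of size $M\ge1$ with all eigenvalues in the open unit disc, and let $T>2M$ be an integer. There is an analytic function $Q$ on the open disc with $0<|Q|\le1$ such that:*

1. *$\|QG\|\le\sqrt2\,\|G\|_T$;*
2. *for all $0<y\le1$ and $t>0$,*
$$\mu\big\{\theta:|Q(e^{-y+i\theta})|<e^{-t}\big\}\le\frac{2M}T+7M\sqrt{\frac y{Tt}}.$$

By the first property, if $G$ is small on the first half of the window, then the filtered kernel $QG$ is small at all times. On the other hand, filtering essentially multiplies the growing mode $a_j^{-\ell}$ by $Q(a_j)$. The second property shows that half of these multipliers have modulus at least $\exp(-O(M^2/(NL)))$. Comparing the two effects gives Theorem 6.

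We obtain $Q$ by leveling the group delay of the SSM until it is at most $T/2$ at every frequency. This is a constrained energy problem of the type studied by Rakhmanov [15] and by Dragnev and Saff [4]. Using potential theory to construct a multiplier is in the spirit of Koosis's approach to the Beurling–Malliavin theorem [13].

### 5.2 Weight

The second hard instance is the copying mechanism of DSS, which uses one state with eigenvalue $1/\varepsilon$.

**Theorem 8.** *Let $0<\varepsilon\le1/10$, $3\le W<\infty$ and $K_\ell=\varepsilon^{L-1-\ell}$. If a stable diagonal kernel $G$ of size $M$ and weight at most $W\|K\|_L$ satisfies (1), then*
$$M\ge\min\Big\{\frac L8,\ \frac{L\log(1/\varepsilon)}{4\log W}\Big\}.$$

Shifting a stable diagonal kernel earlier in time does not increase its weight. A model that can produce a spike at the last position can therefore produce a sudden rise at every position. We bound how often this can happen with the determinant potential used in online regression (see, e.g., [1]).

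## 6 Conclusion

The eigenvalue constraint makes little difference in the ablations of [9], but no guarantee independent of the sequence length can explain this for all kernels. At fixed accuracy, the worst-case cost of replacing $N$ unconstrained states is of order $\sqrt{NL}$, and it is within a logarithmic factor of $L$ when coefficients are polynomially bounded. Within the stable class, S4D is optimal for this task: with unrestricted coefficients, dense state matrices improve the worst case by at most a constant factor. We have not optimized the constants. It remains open how the cost changes for deep nonlinear models, and whether trained models encounter kernels close to the worst case.

## A Method Details

### A.1 Proofs of the Upper Bounds

**Proof of Proposition 3.** Suppose first that $r\le n$. Put $x_k=\sin(\pi k/2n)$, so that $k/n\le x_k\le1$ for $0\le k\le n$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. For $1\le j\le r$, define
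$$m_j=\Big\lceil\frac{\pi}{4\sqrt{x_j}}\Big\rceil,\qquad \gamma_j=\frac{\sin^2(\pi/4m_j)}{x_j}\le1,\qquad q_j(x)=\mathsf T_{m_j}(1-2\gamma_jx).$$
Then $q_j(0)=1$, $q_j(x_j)=\cos(\pi/2)=0$, and $|q_j|\le1$ on $[0,1]$.

Next, let $m=\lceil\sqrt{en/r}\,\rceil$ and
$$\phi(x)=\frac{1-\mathsf T_m(1-2x)}{2m^2x}.$$
This polynomial has degree $m-1$ and satisfies $\phi(\sin^2\psi)=\sin^2(m\psi)/(m^2\sin^2\psi)$. Hence $\phi(0)=1$ and $0\le\phi(x)\le\min\{1,1/(m^2x)\}$ on $(0,1]$.

The product $q=\phi^r\prod_{j\le r}q_j$ has degree
$$d\le\sqrt{enr}+\sum_{j\le r}\Big(\frac\pi4\sqrt{\frac nj}+1\Big)\le5\sqrt{nr}.$$
Set $p_k=q(x_k)$. Then $p_0=1$ and $p_1=\dots=p_r=0$, while
$$\sum_{r<k<n}|p_k|^2\le\sum_{k>r}\Big(\frac r{ek}\Big)^{2r}\le e^{-2r}\frac r{2r-1}\le e^{-2r}.$$

Since $|q|\le1$ on $[0,1]$, Chebyshev's extremal inequality gives $|q|\le\mathsf T_d(3)\le6^d$ on $[-1,1]$. Thus $q(\sin\theta)$ has at most $2d+1$ nonzero Fourier coefficients, each of modulus at most $6^d$. Substituting $\theta=\pi k/2n$ shows that $p$ is unimodular, with size at most $2d+1$ and weight at most $18^d$.

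If $r>n$, use the construction for $r=n$, whose error is zero. ∎

**Proof of Proposition 4.** Write $f=U/P$, where $\deg U\le2N$ and $P(z)=\prod_{j=1}^{2N}(1-\lambda_jz)$ with $|\lambda_j|<1$. Some $\lambda_j$ may be zero. Define the Blaschke product
$$b(z)=z^N\prod_{j=1}^{2N}\frac{z-\bar\lambda_j}{1-\lambda_jz}.$$
It has degree $3N$. On the unit circle, $|b|=1$ and the argument of $b$ increases at rate $|b'|\ge N$.

Fix $\alpha$ with $|\alpha|=1$. The equation $\alpha b(\zeta)=1$ has $3N$ distinct solutions, all on the circle. They are the roots of the polynomial $P\cdot(1-\alpha b)$, which has degree $3N>\deg U$. Partial fractions give
$$\frac{f(z)}{1-\alpha b(z)}=\sum_\zeta\frac{w_\zeta}{1-\bar\zeta z}. \tag{3}$$

Clark's theorem [3] states, for a finite Blaschke product $b$, that the functions $k_\zeta=(1-\alpha b)/(1-\bar\zeta z)$ are orthogonal in $L^2(\mu)$, with $\|k_\zeta\|^2=|b'(\zeta)|$. By (3), $f=\sum_\zeta w_\zeta k_\zeta$, so $N\sum_\zeta|w_\zeta|^2\le\|f\|^2$. By Cauchy–Schwarz, (3) is a unimodular kernel of size $3N$ and weight at most $\sqrt3\|f\|$.

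Let $p_k=\sum_jc_j\alpha_j^k$ be given by Proposition 3. The kernel (2) is
$$G=\sum_jc_j\frac f{1-\alpha_jb}=\sum_{k\ge0}p_k\,fb^k.$$
The first expression gives the size and weight bounds.

In the second expression, terms with $k\ge n$ are divisible by $z^L$ and do not affect the window. On the circle, $b\bar f=z^{3N}\bar U/P$, which extends analytically to the disc and vanishes at $0$. Hence $\int fb^k\bar f\,d\mu=0$ for $k\ge1$, and the functions $fb^k$ are orthogonal. Therefore
$$\|G-f\|_L\le\Big\|\sum_{k=1}^{n-1}p_kfb^k\Big\|\le e^{-r}\|f\|.\qquad∎$$

**Proof of Proposition 5.** Let $n=\lceil L/N\rceil$, so that $L\le Nn\le2L$. As in the S4 algorithm [8], write the truncated generating function as
$$F(z)=\sum_{\ell<L}K_\ell z^\ell=R_1(z)-z^LR_2(z),$$
where $R_1=\mathbf C(\mathbf I-z\mathbf A)^{-1}\mathbf B$ and $R_2=\mathbf C\mathbf A^L(\mathbf I-z\mathbf A)^{-1}\mathbf B$. Here $R_i=U_i/P$, with $P=\det(\mathbf I-z\mathbf A)$ and $\deg U_i<N$. We evaluate these functions at $z=e^{i\theta}$.

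*Step 1: counting cells.* For a cell $J$, let $F_J=\sup_J|F|$. The fundamental theorem of calculus gives
$$F_J^2\le\frac L{2\pi}\int_J|F|^2\,d\theta+2\int_J|F|\,|\partial_\theta F|\,d\theta.$$
Since $\|F\|=1$ and $\|\partial_\theta F\|\le L$, summing yields
$$\sum_JF_J^2\le L+4\pi L\le14L. \tag{4}$$

We claim that for $i\in\{1,2\}$ and every $t>0$,
$$\#\{J:\sup\nolimits_J|R_i|>2t\}\le\#\{J:F_J>t\}+4N. \tag{5}$$
We prove this for $i=1$; the other case is symmetric. Consider a cell with $F_J\le t$ and $\sup_J|R_1|>2t$. The trigonometric polynomial $|U_1|^2-4t^2|P|^2$ has degree at most $N$ and is positive somewhere on $J$. It is therefore nonzero, and at most $2N$ cells contain one of its zeros.

If $J$ contains none of them, then $|U_1|>2t|P|$ throughout $J$, and so
$$|1-z^LU_2/U_1|=|PF/U_1|<\tfrac12\qquad\text{on }J.$$
A continuous branch of $L\theta+\arg(U_2/U_1)$ then stays in $(-\pi/6,\pi/6)$. Since $L\theta$ increases by $2\pi$ across $J$, the argument of $U_2/U_1$ varies by more than $\pi$. Thus $\operatorname{Im}(U_2\bar U_1)$ has a zero in $J$ and is not identically zero. It is a trigonometric polynomial of degree less than $N$, so this happens in at most $2N$ cells. This proves (5).

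*Step 2: consequences.* Let $E$ be the union of the cells on which $|R_1|$ or $|R_2|$ exceeds $2\sqrt n$ somewhere. By (4) and (5) with $t=\sqrt n$, it consists of at most $2(14N+4N)=36N$ cells. Integrating (5) gives
$$\int\min\{|R_i|^2,4n\}\,d\mu=\int_0^{\sqrt n}8t\,\mu\{|R_i|>2t\}\,dt\le\frac{4\sum_JF_J^2+16Nn}L\le88. \tag{6}$$

*Step 3: rational clipping.* On the circle, define
$$S_i=\frac{R_i}{1+\eta^2|R_i|^2/n}=\frac{z^NU_i\bar P}{z^N\big(|P|^2+\eta^2|U_i|^2/n\big)}.$$
Since $\bar z=1/z$, this is a rational function of degree at most $2N$. It satisfies $|S_i|\le\eta^{-1}\min\{|R_i|,2\sqrt n\}$. Hence it has no poles on the circle, and $\|S_i\|\le10/\eta$ by (6).

For $k\ge0$, let $f_k=\widehat S_1(k)$ and $g_k=-\widehat S_2(-1-k)$, where hats denote Fourier coefficients. Separating the partial fractions of $S_i$ with poles inside and outside the circle shows that $f$ and $g$ are rational of degree at most $2N$, with no poles in the closed disc. Their norms are at most $10/\eta$.

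Finally, put $h=F-S_1+z^LS_2$. Comparing Fourier coefficients gives the stated decomposition, and $\|h\|\le1+20/\eta\le21/\eta$. We also have $h=(R_1-S_1)-z^L(R_2-S_2)$. Outside $E$,
$$|R_i-S_i|\le\eta^2|R_i|^3/n\le4\eta^2\min\{|R_i|,2\sqrt n\}.$$
Thus (6) gives $\|h\mathbf 1_{E^c}\|\le80\eta^2$. ∎

**Lemma A.1.** *Let $h\in L^2(\mu)$ be supported on $k$ cells, and let $r\ge1$ be an integer. The sequence $\widehat h(\ell)=\int he^{-i\ell\theta}d\mu$ is within $e^{-r}\|h\|$, in the norm $\|\cdot\|_L$, of a unimodular kernel of size at most $12rk$ and weight at most $12r\|h\|$.*

*Proof.* With $j$ ranging over the indices of the $k$ cells, write
$$\widehat h(\ell)=\int_0^1e^{-2\pi ix\ell/L}H_x(\ell)\,dx,\qquad H_x(\ell)=\frac1L\sum_jh\Big(\frac{2\pi(j+x)}L\Big)e^{-2\pi ij\ell/L}.$$
The discrete Parseval identity gives $\int_0^1\|H_x\|_L^2\,dx=\|h\|^2$.

Replace $x\mapsto e^{-2\pi ix\ell/L}$ by its Lagrange interpolant $\sum_a\varphi_a(x)e^{-2\pi ix_a\ell/L}$ at the $m=12r$ Chebyshev nodes $x_a$ of $[0,1]$. For $0\le\ell<L$, the interpolation error is at most $2\cdot4^{-m}(2\pi)^m/m!\le e^{-r}$. By Minkowski's inequality, the sequence changes by at most $e^{-r}\|h\|$ in $\|\cdot\|_L$.

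The new sequence is a combination of the $mk$ exponentials $e^{-2\pi i(j+x_a)\ell/L}$, with coefficients
$$\frac1L\int_0^1\varphi_a(x)\,h\Big(\frac{2\pi(j+x)}L\Big)\,dx.$$
The Lebesgue constant bound $\sum_a|\varphi_a|\le1+\frac2\pi\log m\le m$ shows that its weight is at most $m\int|h|\,d\mu\le m\|h\|$. ∎

**Proof of Theorem 2.** It suffices to find a unimodular approximation with relative error $e^{-s-1}$. Indeed, we can apply this to the size-$N$ kernel $e^{\ell/L}K_\ell$, whose norm on the window is at most $e\|K\|_L$, and multiply the result by $e^{-\ell/L}$.

The case $\|K\|_L=0$ is trivial, so assume $\|K\|_L=1$. Let $n=\lceil L/N\rceil$, so that $s\le n\le2L/N$. Choose $\eta$ and $r$ by
$$80\eta^2=e^{-s-2},\qquad r=\lceil s+2+\log(41/\eta)\rceil=O(s).$$
Decompose $K$ by Proposition 5. Approximate $f$ and $g$ by Proposition 4, approximate the contribution of $h\mathbf 1_E$ by Lemma A.1, and discard $h\mathbf 1_{E^c}$. Replacing $\ell$ by $L-1-\ell$ in the approximation of $g$ preserves its size, weight and unimodularity.

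The total error is at most
$$e^{-r}\,\frac{10+10+21}\eta+80\eta^2\le2e^{-s-2}\le e^{-s-1}.$$
Since $s\le\sqrt{ns}$, the total size is $O(N\sqrt{ns}+Ns)=O(\sqrt{NLs})$. The total weight is at most $(e^{O(\sqrt{ns})}+O(s))/\eta=e^{O(\sqrt{Ls/N})}$. ∎

### A.2 Proofs of the Lower Bounds

We will use the following consequence of causality. If $Q$ is analytic with $|Q|\le1$ on the disc, then every sequence $f$ satisfies
$$\|Qf\|_T\le\|f\|_T. \tag{7}$$
To see this, truncate $f$ to its first $T$ entries, which does not change the left side, and apply Parseval's identity.

Let $\Lambda$ be the operator that multiplies the $k$-th Fourier coefficient by $|k|$. Let
$$\Pi_y(\theta)=\frac{\sinh y}{\cosh y-\cos\theta}$$
be the Poisson kernel at radius $e^{-y}$. Its Fourier coefficients are $e^{-|k|y}$. Convolutions on the circle are taken with respect to $\mu$.

**Lemma A.2.** *Let $\nu$ be a continuous positive function on the circle with mean $M$, and let $D>M$. There exist a measurable function $0\le\sigma\le D$ with mean $M$ and an absolutely continuous function $\Phi\ge0$ with $\Phi'\in L^2$ such that*
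$$2\Lambda\Phi=\nu-\sigma,\qquad\sigma=D\ \text{ a.e. on }\{\Phi>0\}.$$
*Moreover, $\Pi_y*\Phi\le\Phi+Dy/2$ for all $y>0$.*

*Proof.* The functions $0\le\sigma\le D$ with mean $M$ form a nonempty, convex, weakly compact subset of $L^2$. On this set, the continuous convex functional
$$\sum_{k\ne0}\frac{|\widehat\nu(k)-\widehat\sigma(k)|^2}{|k|}$$
attains its minimum. For a minimizer $\sigma$, let
$$\Phi_0(\theta)=\sum_{k\ne0}\frac{\widehat\nu(k)-\widehat\sigma(k)}{2|k|}e^{ik\theta}.$$
This function is real and absolutely continuous, with $\Phi_0'\in L^2$ and $2\Lambda\Phi_0=\nu-\sigma$.

First-order optimality says that $\int\Phi_0(\sigma_1-\sigma)\,d\mu\le0$ for every admissible $\sigma_1$. Both $\{\sigma<D\}$ and $\{\sigma>0\}$ have positive measure. The essential supremum of $\Phi_0$ on the first set is at most its essential infimum on the second, since otherwise moving some mass would increase $\int\Phi_0\sigma\,d\mu$. Subtract from $\Phi_0$ a constant between these two values, and call the result $\Phi$. Then $\sigma=D$ a.e. on $\{\Phi>0\}$ and $\sigma=0$ a.e. on $\{\Phi<0\}$.

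Comparing Fourier coefficients gives the following identity between continuous functions:
$$\Pi_y*\Phi-\Phi=\frac12\int_0^y\Pi_v*(\sigma-\nu)\,dv. \tag{8}$$
The right side is at most $Dy/2$.

Suppose that $\Phi$ had a negative minimum at $\theta_0$. Then $\sigma=0$ a.e. near $\theta_0$, so $\Pi_v*(\sigma-\nu)(\theta_0)\to-\nu(\theta_0)<0$ as $v\to0$. By (8), the average $\Pi_y*\Phi(\theta_0)$ would be below the minimum of $\Phi$ for small $y$, which is impossible. Hence $\Phi\ge0$. ∎

**Proof of Proposition 7.** Write $G=U/P$, where $P(z)=\prod_{j=1}^M(1-\lambda_jz)$ and $\deg U<M$. Define an all-pass filter and its group delay by
$$\beta(z)=\prod_{j=1}^M\frac{z-\bar\lambda_j}{1-\lambda_jz},\qquad\nu(\theta)=\partial_\theta\arg\beta(e^{i\theta})=\sum_{j=1}^M\frac{1-|\lambda_j|^2}{|1-\lambda_je^{i\theta}|^2}.$$
The function $\nu$ is positive with mean $M$. Apply Lemma A.2 with $D=T/2$, and set
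$$Q(z)=\exp\Big(-\widehat\Phi(0)-2\sum_{k\ge1}\widehat\Phi(k)z^k\Big).$$
Then
$$-\log|Q(e^{-y+i\theta})|=\Pi_y*\Phi(\theta)\ge0.$$
The boundary function of $Q$ is absolutely continuous with derivative in $L^2$, and $\partial_\theta\arg Q=-\Lambda\Phi$.

*Property 1.* On the circle, let $G^\#=\bar z\beta\bar G=z^{M-1}\bar U/P$. This function extends analytically to the closed disc and has the same modulus as $G$ on the circle. Put $u=QG$ and $u^\#=QG^\#$. With primes denoting $\theta$-derivatives,
$$\operatorname{Im}(\bar GG')+\operatorname{Im}\big(\overline{G^\#}(G^\#)'\big)=(\nu-1)|G|^2.$$
Multiplication by $Q$ adds $-\Lambda\Phi$ to each phase derivative, so
$$\operatorname{Im}(\bar uu')+\operatorname{Im}\big(\overline{u^\#}(u^\#)'\big)=(\nu-1-2\Lambda\Phi)|u|^2=(\sigma-1)|u|^2.$$
Both $u$ and $u^\#$ have only nonnegative frequencies. Integrating and using Parseval's identity gives
$$\sum_{\ell\ge0}\ell|u_\ell|^2+\sum_{\ell\ge0}\ell|u^\#_\ell|^2\le\frac T2\|u\|^2.$$
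Therefore $\sum_{\ell\ge T}|u_\ell|^2\le\frac12\|u\|^2$. By (7), $\|u\|^2\le2\|u\|_T^2\le2\|G\|_T^2$.

*Property 2.* The open set $\{\Phi>0\}$ has $\mu$-measure at most $M/D<1$, because $\sigma=D$ there. It is thus a disjoint union of arcs $I$ whose lengths satisfy $\sum_I|I|\le2\pi M/D$.

At an endpoint $\theta_0$ of $I$ we have $\Phi(\theta_0)=0$, so $\Pi_y*\Phi(\theta_0)\le Dy/2$ for every $y>0$. Divide by $y$ and let $y\to0$. Fatou's lemma gives
$$\int\frac{\Phi(\theta)}{1-\cos(\theta-\theta_0)}\,d\mu\le\frac D2.$$
Since $1-\cos(\theta-\theta_0)\le|I|^2/2$ on $I$, it follows that
$$\int_I\Phi\,d\mu\le\frac{D|I|^2}4. \tag{9}$$

For $a>0$, let $X$ be the set of points within distance $a|I|$ of some arc $I$. Then $\mu(X)\le(1+2a)M/D$. For $y\le1$ and $|\theta|\le\pi$ we have $\Pi_y(\theta)\le6y/\theta^2$. Using (9),
$$\int_{X^c}\Pi_y*\Phi\,d\mu\le\sum_I\frac{D|I|^2}4\cdot\frac2{2\pi}\int_{a|I|}^\infty\frac{6y}{\theta^2}\,d\theta=\frac{3yD}{2\pi a}\sum_I|I|\le\frac{3yM}a.$$
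Markov's inequality now gives
$$\mu\{\Pi_y*\Phi>t\}\le\frac MD+\frac{2aM}D+\frac{3yM}{at}.$$
Choose $a=\sqrt{3yD/(2t)}$ and recall that $D=T/2$. The right side becomes $2M/T+4\sqrt3\,M\sqrt{y/(Tt)}$, and $4\sqrt3<7$. ∎

**Proof of Theorem 6.** Write $K=K^{\rm echo}$, $T=\lceil L/2\rceil$ and $\delta=e^{-L/(2N)}\le e^{-5}$. Summing geometric series gives
$$\|K\|_L\le(1-e^{-2})^{-1/2}<1.08,\qquad\|K\|_T\le1.08\,e\,\delta\le3\delta.$$
Replace $G_\ell$ by $\rho^\ell G_\ell$, with $\rho<1$ close enough to $1$. We may then assume that all eigenvalues lie in the open disc and that $\|K-G\|_L\le1.08\varepsilon$. Clearly $M\ge1$. If $M>T/8$ we are done, so assume $M\le T/8$ and take $Q$ from Proposition 7.

*Step 1: the filter preserves many modes.* Set $y=1/N$ and $t=784M^2/(NT)$. By Property 2, the inequality $-\log|Q(e^{-y+i\theta})|\le t$ holds on a set of measure at least $1/2$. This set meets at least half of the $N$ arcs of length $2\pi/N$ centered at the points $\arg a_j$.

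The function $-\log|Q|$ is nonnegative and harmonic, so it is a Poisson integral. Moreover, $|\partial_\theta\log\Pi_y|\le1/\sinh y\le N$. Changing the angle by at most $\pi/N$ at radius $e^{-y}$ therefore changes $-\log|Q|$ by a factor of at most $e^\pi<24$. Hence $|Q(a_j)|\ge e^{-24t}$ for at least half of the indices $j$.

*Step 2: the filtered target is large.* For $0\le m<N$, let $v_m=\sum_{k\ge0}e^{-k}Q_{m+kN}$. Since $a_j^N=e^{-1}$, we have $Q(a_j)=\sum_{m<N}v_ma_j^m$. The discrete Parseval identity gives
$$\|v\|^2\ge\sum_{m<N}|v_m|^2e^{-2m/N}=\frac1N\sum_j|Q(a_j)|^2\ge\frac12e^{-48t}.$$
The entry $(QK)_{L-N+m}$ is the sum defining $v_m$, restricted to $k\le L/N-1$. Each block $(Q_{m+kN})_{m<N}$ has norm at most $\|Q\|\le1$. The omitted terms thus have total norm at most $e^{1-L/N}/(1-e^{-1})\le4.4\delta^2$. It follows that
$$\|QK\|_L\ge e^{-24t}/\sqrt2-4.4\delta^2.$$

*Step 3: comparison.* By Property 1 and (7),
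$$\|QK\|_L\le\sqrt2\|G\|_T+\|K-G\|_L\le\sqrt2\,(3\delta+1.08\varepsilon)+1.08\varepsilon.$$
Combining the last two displays, and using $\varepsilon\le1/10$ and $\delta\le e^{-5}$,
$$e^{-24t}\le4\varepsilon+8\delta\le\max\{5\varepsilon,40\delta\}\le\max\{\varepsilon,\delta\}^{1/4}.$$
Thus $96t\ge\min\{\log(1/\varepsilon),\,L/(2N)\}$. Since $t\le1568M^2/(NL)$,
$$M^2\ge\frac{\min\{NL\log(1/\varepsilon),\,L^2\}}{2\cdot96\cdot1568}.$$
The denominator is less than $600^2$. ∎

**Proof of Theorem 8.** Write $G_\ell=\sum_{j=1}^Mw_j\lambda_j^\ell$, where we may assume that all $w_j\ne0$. Let $S=\sum_j|w_j|$. Since $\|K\|_L\le1.01$ and $\|K\|_{L-1}\le1.01\varepsilon$,
$$S\le1.01W,\qquad\|G\|_{L-1}\le2.02\varepsilon,\qquad|G_{L-1}|\ge0.89.$$
Define column vectors $v_k\in\mathbb C^M$ and matrices $\Gamma_\ell$ by
$$(v_k)_j=\sqrt{|w_j|/S}\;\lambda_j^k,\qquad\Gamma_\ell=\frac{\varepsilon^2}{S^2}\mathbf I+\sum_{k<\ell}v_kv_k^*.$$
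Stability gives $\|v_k\|\le1$.

Fix $0\le\ell<L$, and let $x$ be the row vector with entries $x_j=\sqrt{S/|w_j|}\,w_j\lambda_j^{L-1-\ell}$. Then $xv_k=G_{k+L-1-\ell}$, and stability gives $\|x\|\le S$. Hence
$$x\Gamma_\ell x^*\le\varepsilon^2+\|G\|_{L-1}^2\le5.1\varepsilon^2.$$
By Cauchy–Schwarz,
$$v_\ell^*\Gamma_\ell^{-1}v_\ell\ge\frac{|xv_\ell|^2}{x\Gamma_\ell x^*}\ge\frac{0.89^2}{5.1\varepsilon^2}\ge\frac1\varepsilon.$$
The matrix determinant lemma now gives $\det\Gamma_{\ell+1}\ge\varepsilon^{-1}\det\Gamma_\ell$. Multiplying over $\ell$ and applying the AM–GM inequality to the eigenvalues of $\Gamma_L$,
$$\varepsilon^{-L}\le\frac{\det\Gamma_L}{\det\Gamma_0}\le\Big(1+\frac{LS^2}{M\varepsilon^2}\Big)^M.$$

Let $\xi=L/M$. If $\xi\le8$ we are done. Otherwise the last display gives $\varepsilon^{-\xi}\le2\xi W^2/\varepsilon^2$, while
$$\varepsilon^{-\xi/2}\ge\varepsilon^{-2}\,10^{\xi/4}\ge2\xi/\varepsilon^2.$$
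Dividing yields $\varepsilon^{-\xi/2}\le W^2$, that is, $\xi\le4\log W/\log(1/\varepsilon)$. ∎

### A.3 Proof of Theorem 1

Let $X=\sqrt{NL\log(1/\varepsilon)}$ and $Y=L\log(1/\varepsilon)/\log W$, with $Y=0$ when $W=\infty$. Any kernel can be padded with unused states to have a larger size.

*Upper bound.* Expand $(e^{\ell/L}K_\ell)_{\ell<L}$ in the discrete Fourier basis and multiply by $e^{-\ell/L}$. This represents $K$ exactly on the window with $L$ eigenvalues of modulus $e^{-1/L}$. By Parseval and Cauchy–Schwarz, the weight is at most $e\|K\|_L\le W\|K\|_L$. So $L$ states always suffice.

Next, put $s=\lceil\log(1/\varepsilon)\rceil$ and
$$N'=\max\big\{N,\ \lceil c_0^2Ls/(\log W)^2\rceil\big\}.$$
Then $\sqrt{N'Ls}=O(X+Y)$. If $N's>L$, then $L=O(X+Y)$ and the Fourier representation is enough. Otherwise, apply Theorem 2 with $N'$ in place of $N$. It gives size $O(X+Y)$, relative error at most $\varepsilon$, and weight at most $W\|K\|_L$.

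*Lower bound.* For $L<10$, the bound follows from the fact that at least one state is needed. For $L\ge10$, apply Theorem 6 with $\min\{N,\lfloor L/10\rfloor\}\ge N/20$ in place of $N$. This gives $M(N,L,\varepsilon,W)=\Omega(\min\{L,X\})$. For finite $W$, Theorem 8 gives $M(N,L,\varepsilon,W)=\Omega(\min\{L,Y\})$. Both hard instances are diagonal, and the larger of the two minima is at least $\frac12\min\{L,X+Y\}$. ∎
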